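# Sharp Exponents for CVaR Decisions and Minimax Limits under Unimodal or Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Xu and Zhang showed that, under quadratic growth and a uniform tail condition with exponent $\tau$, minimizers of conditional value at risk (CVaR) at level $\beta$ lie within $O((1-\beta)^{1/(2\tau)})$ of the minimax solutions. We improve this exponent when the loss satisfies Lipschitz conditions and balls of radius $r$ have probability at least of order $r^\tau$. If the loss is unimodal in the uncertainty at the minimax solutions, the exponent becomes $1/(2\tau-1)$. If the loss is concave in the uncertainty, and affine along $k$ unconstrained directions near a unique minimax solution, it becomes $1/(2\tau-k)$. For convex problems with a unique solution, sample average approximation attains these rates with $1-\beta+1/N$ in place of $1-\beta$; in the first case unimodality is then needed at every decision. Bilinear examples with integer $\tau>k$ show that neither CVaR nor any other estimator can do better. Under the Lipschitz and ball conditions alone, the original exponent is best possible.

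*Key words:* CVaR approximation; minimax; robust optimization; convergence rates; sample average approximation

## 1. Introduction

A decision maker chooses $x$ in a compact set $X\subset\mathbb R^n$ and suffers a loss $f(x,\xi)$, where the random vector $\xi$ has support $Y\subset\mathbb R^m$. Guarding against the worst fraction $1-\beta$ of outcomes leads to
$$\mathrm{MnCV}(\beta):\qquad \min_{x\in X}\ \mathrm{CVaR}_\beta(f(x,\xi)),$$
while guarding against every outcome leads to
$$\mathrm{MnMx}:\qquad \min_{x\in X} f^*(x),\qquad f^*(x):=\max_{y\in Y}f(x,y).$$
We ask how quickly the solutions of the first problem approach those of the second as $\beta\to1$.

Anderson, Xu and Zhang (2014, 2020) gave a quantitative answer; we use the numbering of their 2014 version. Suppose that $f(x,\xi)$ comes within $s$ of $f^*(x)$ with probability at least of order $s^\tau$, uniformly in $x$. Their Theorem 1(iii) bounds the error $f^*(x)-\mathrm{CVaR}_\beta(f(x,\xi))$ by $O((1-\beta)^{1/\tau})$. Under quadratic growth of $f^*$, their Theorem 2 takes a square root and obtains the exponent $1/(2\tau)$ for solutions.

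The usual source of such a tail bound is a Lipschitz loss together with a lower bound on the probability of balls (Kanamori and Takeda 2012, Mohajerin Esfahani et al. 2015). A density bounded away from zero on a convex body gives $\tau=m$, and at a corner of $Y$ this value can be exact.

We work in that setting, with one further Lipschitz condition, and show that for broad classes of losses the two steps cannot both be tight. Under growth of order $q$ their argument gives the exponent $1/(q\tau)$. We prove the following.

1. If $f(x^*,\cdot)$ has connected upper level sets at each minimax solution $x^*$, the exponent is $1/(q\tau-1)$. No convexity is needed.
2. If $f$ is concave in $y$, and affine in $x$ along $k$ unconstrained directions near a unique solution, the exponent is $1/(q\tau-k)$. The exponent for optimal values rises from $1/\tau$ to $q/(q\tau-k)$.
3. These exponents are best possible when $\tau=m>k$.

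Estimating the variation of an error, instead of its size, is a standard device in perturbation analysis (Bonnans and Shapiro 2000, Proposition 4.32). Our contribution in the first result is the estimate of that variation.

### 1.1. A small example

Let $X=[-1,1]$, let $\xi$ be uniform on $[0,1]$, and take $f(x,y)=x^2+xy$. The minimax solution is $0$, the CVaR error is $(1-\beta)|x|/2$, and the CVaR solution is $-(1-\beta)/4$. At $\beta=0.99$ the two solutions are $0.0025$ apart. The bound of Anderson et al. is $\sqrt{3(1-\beta)/2}\approx0.12$, whereas Theorem 2 below gives $2(1-\beta)=0.02$, which has the correct order.

### 1.2. The sampled problem

Often $\xi$ is known only through $N$ samples. The case $\beta=1$ is then the scenario approach of Calafiore and Campi (2005), and Ramponi and Campi (2018) give related certificates for empirical CVaR. For convex problems, Mohajerin Esfahani et al. (2015, Theorem 3.6 and Proposition 3.8) obtain the rate $N^{-1/\tau}$ for optimal values, which corresponds to $N^{-1/(q\tau)}$ for solutions.

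Faster rates are known for convex hulls of samples from a smooth set; see Kneip et al. (1998) and Brunel (2019). In particular, the pointwise rate $N^{-2/(m+1)}$ of Kneip et al. corresponds to our value bound for a bilinear loss with $q=2$, $k=m-1$ and $\beta=1$. We prove the solution rate $N^{-1/(q\tau-k)}$ for convex problems with a unique solution, with no smoothness assumption on $Y$. Here $k$ is as above, and $k=1$ is available whenever the loss is unimodal at every decision.

### 1.3. Plan of the paper

Section 2 gives the CVaR bounds and their consequences for solutions. Section 3 allows several peaks, and Section 4 treats sampling and risk constraints. Section 5 deals with portfolios and lower bounds. All theorems are proved in the appendix.

## 2. Assumptions and CVaR bounds

Throughout, $f$ is continuous, and the law $P$ of $\xi$ has compact support $Y$ with more than one point. Put $\varepsilon=1-\beta$ and
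$$U_p(x)=\max\{\alpha: P(f(x,\xi)\ge\alpha)\ge p\}.$$
For $\beta\in(0,1)$ we use two standard formulas (see Rockafellar and Uryasev 2002):
$$\phi_\beta(x):=\mathrm{CVaR}_\beta(f(x,\xi))=\min_{\eta}\Big\{\eta+\frac1\varepsilon\,\mathbb E(f(x,\xi)-\eta)_+\Big\}, \tag{1}$$
$$\phi_\beta(x)=\frac1\varepsilon\int_0^\varepsilon U_p(x)\,dp. \tag{2}$$

Let $v^*$ and $X^*$ be the optimal value and solution set of MnMx. Let $v(\beta)$ be the optimal value of MnCV$(\beta)$, and let $x_\beta$ denote any of its solutions. We write
$$\Delta_\beta=f^*-\phi_\beta,\qquad R=f^*-v^*.$$
The letters $c,C$ denote positive constants that depend only on the problem and may change from line to line. The following assumption is always in force.

**Assumption 1.** There are $\kappa,L,M>0$ and $\tau\ge1$ such that, for all $x,x'\in X$:

(a) each open ball of radius $r$ centred in $Y$ has probability at least $\min\{1,\kappa r^\tau\}$;

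(b) $f(x,\cdot)$ is Lipschitz on $Y$ with modulus $L$;

(c) $f(x,\cdot)-f(x',\cdot)$ is Lipschitz on $Y$ with modulus $M\|x-x'\|$.

Parts (b) and (c) hold for every twice continuously differentiable $f$. The uniform law on a convex body satisfies (a) with $\tau=m$ and $\kappa=(\operatorname{diam}Y)^{-m}$, as one sees by contracting $Y$ towards the centre of the ball.

Parts (a) and (b) give the tail condition of Anderson et al., and with it an error bound of their order:
$$P(f(x,\xi)\ge f^*(x)-s)\ge\min\{1,\kappa(s/L)^\tau\},\qquad \Delta_\beta(x)\le L(\varepsilon/\kappa)^{1/\tau}. \tag{3}$$

We say that MnMx has *growth of order* $q\ge1$ if, for some $\gamma>0$,
$$R(x)\ge\gamma\, d(x,X^*)^q\quad\text{for all }x\in X. \tag{4}$$

**Definition 1.** A function $g$ is *unimodal* on a closed set $Z$ if $\{y\in Z:g(y)\ge\alpha\}$ is connected or empty for every $\alpha$. If no set is named, $Z=Y$.

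Every quasiconcave function on a convex set is unimodal.

**Definition 2.** MnMx has *$k$ free directions*, where $k\ge1$, if the following hold.

(a) $Y$ is convex, each $f(x,\cdot)$ is concave, $X^*=\{x^*\}$, and (4) holds.

(b) There are a $k$-dimensional subspace $E$, a radius $r_0>0$ and $\sigma\in[0,\gamma)$ with this property. If $x\in X$, $w\in E$, $\|x-x^*\|\le r_0$ and $\|w\|\le r_0$, then $x+w\in X$, the gradient $\nabla_Ef(x,y)$ along $E$ exists, and
$$f(x+w,y)\le f(x,y)+\langle\nabla_Ef(x,y),w\rangle+\sigma\|w\|^q\quad\text{for all }y\in Y.$$

If $f$ is affine in $x$ and $X$ is a polytope, then (b) holds with $\sigma=0$ and with $k$ the dimension of the smallest face containing $x^*$.

**Theorem 1.** *Let $C_0=2\tau ML^{\tau-1}/\kappa$.*

*(i) If $f(x',\cdot)$ is unimodal, then for all $x\in X$ and $\beta\in(0,1)$,*
$$\Delta_\beta(x)\le\Delta_\beta(x')+\big(C_0\,\varepsilon\,\|x-x'\|\big)^{1/\tau}. \tag{5}$$

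*(ii) If MnMx has $k$ free directions, then for all $x\in X$ and $s>0$,*
$$P(f(x,\xi)\ge f^*(x)-s)\ge\min\big\{1,\ c\,s^\tau(s+R(x))^{-k/q}\big\}. \tag{6}$$
*If also $\nu:=q\tau-k>0$, then*
$$\Delta_\beta(x)\le\max\{R(x)/2,\ C\varepsilon^{q/\nu}\}. \tag{7}$$

*(iii) Let $\xi$ have a continuous positive density $\rho$ on a convex body $Y$, and let each $f(x,\cdot)$ be concave. Then*
$$A(x)=\lim_{s\downarrow0}s^{-m}\operatorname{vol}\{y\in Y:f(x,y)\ge f^*(x)-s\}$$
*exists in $(0,\infty]$. As $\beta\to1$, $\varepsilon^{-1/m}\Delta_\beta$ converges uniformly on $X$ to the continuous function*
$$\theta(x)=\frac m{m+1}\big(\rho(y_x)A(x)\big)^{-1/m}.$$
*Here $y_x$ maximizes $f(x,\cdot)$ and is unique if $A(x)<\infty$; otherwise $\theta(x)=0$.*

Part (i) says that the error varies much less between nearby decisions than (3) allows. Part (ii) says that growth of the objective strengthens the tail condition near the optimum. Part (iii) identifies the leading term of the error.

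**Theorem 2.** *(i) If $f(x^*,\cdot)$ is unimodal for each $x^*\in X^*$, then*
$$R(x_\beta)\le\big(C_0\,\varepsilon\, d(x_\beta,X^*)\big)^{1/\tau}.$$
*If in addition (4) holds and $q\tau>1$, then*
$$d(x_\beta,X^*)\le\big(C_0\gamma^{-\tau}(1-\beta)\big)^{1/(q\tau-1)}.$$

*(ii) If MnMx has $k$ free directions and $\nu=q\tau-k>0$, then*
$$0\le v^*-v(\beta)\le C(1-\beta)^{q/\nu},\qquad \|x-x^*\|\le C(1-\beta)^{1/\nu}$$
*for every $x\in X$ with $\phi_\beta(x)\le v^*$, and in particular for $x=x_\beta$.*

*(iii) Under the hypotheses of Theorem 1(iii),*
$$v^*-v(\beta)=(1-\beta)^{1/m}\Big(\max_{X^*}\theta+o(1)\Big),$$
*and every limit point of $x_\beta$ as $\beta\to1$ maximizes $\theta$ over $X^*$.*

The comparison with the earlier exponent refers to the $\tau$ of Assumption 1. For special data, such as a linear loss on a ball, the tail condition holds with a smaller exponent, and the earlier bound may then be as good or better.

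## 3. Losses with several peaks

A minimax solution may balance several separate worst cases. Theorem 6(iii) shows that the gain can then disappear. It survives if the height of each peak curves upwards as a function of the decision.

**Theorem 3.** *Let $X$ be a polytope and $x^*\in X^*$. Let $Y_1,\dots,Y_J$ be disjoint nonempty closed subsets of $Y$ whose union is a neighbourhood in $Y$ of the maximizers of $f(x^*,\cdot)$. Suppose that $f(x,\cdot)$ is unimodal on each $Y_i$ for all $x$ near $x^*$. Suppose also that $f_i(x)=\max_{Y_i}f(x,\cdot)$ satisfies*
$$\mu\|x-x^*\|^2\le f_i(x)-f_i(x^*)-\langle a_i,x-x^*\rangle\le\mu'\|x-x^*\|^2\quad(x\in X) \tag{8}$$
*for some vectors $a_i$ and constants $0<\mu\le\mu'$. Then $\|x_\beta-x^*\|=O((1-\beta)^{1/(2\tau-1)})$ as $\beta\to1$.*

Neither independence of the $a_i$ nor strict complementarity is required. Condition (8) holds, for instance, if $f(\cdot,y)$ is strongly convex with Lipschitz gradient and $f(x^*,y)\le f_i(x^*)-c\|y-y_i\|^2$ on $Y_i$ for some $y_i\in Y_i$. Indeed, Assumption 1(c) then gives
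$$0\le f_i(x)-f(x,y_i)\le M^2\|x-x^*\|^2/(4c).$$

## 4. Sample average approximation

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$, and define $\phi^N_\beta$ by (1) with the empirical law. For $\beta=1$ put $\phi_1^N(x)=\max_jf(x,\xi^j)$.

**Theorem 4.** *Let $X$ and each $f(\cdot,y)$ be convex, let $X^*=\{x^*\}$, and let (4) hold. Consider one of these cases:*

*(a) no further hypothesis is made, and $k=0$;*

*(b) $f(x,\cdot)$ is unimodal for every $x\in X$, and $k=1$;*

*(c) MnMx has $k$ free directions.*

*Suppose that $\nu=q\tau-k>0$. There is $c\in(0,1)$ such that, for all $\delta\in(0,1]$ and $N\ge1$, with probability at least*
$$1-(4n+2)\exp(-c\,\delta^\nu N),$$
*the following hold simultaneously for all $\beta\in[1-c\delta^\nu,1]$.*

*(i) Every minimizer of $\phi^N_\beta$ on $X$ is within $\delta$ of $x^*$.*

*(ii) In cases (a) and (c), $\phi_\beta^N>v^*-\delta^q$ on $X$, and $\phi_\beta^N(x)>v^*$ whenever $\|x-x^*\|\ge\delta$.*

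Thus the solution error is of order $(1-\beta+1/N)^{1/\nu}$ in probability, with no logarithmic factor. Case (a) gives the familiar exponent, and the improvement lies in cases (b) and (c).

### 4.1. Application to robust feasibility

For a continuous objective $h$, consider
$$\mathrm{MnCnMx}:\ \min_{x\in X}\{h(x):f^*(x)\le0\},\qquad \mathrm{MnCnCV}(\beta):\ \min_{x\in X}\{h(x):\phi_\beta(x)\le0\},$$
with optimal values $\vartheta$ and $\vartheta(\beta)$. Theorem 4 of Anderson et al. bounds their difference by $C\sup_X\Delta_\beta$. Their Theorem 5 gives exponential convergence of sampled solutions, without specifying how the exponent depends on the accuracy. Under a growth condition on the Lagrangian we can sharpen both conclusions.

**Corollary 1.** *Let $\hat x$ solve MnCnMx. Suppose that, for some $\lambda>0$,*
$$h(x)+\lambda f^*(x)\ge\vartheta+\gamma\|x-\hat x\|^q\quad(x\in X).$$
*Suppose that the minimax problem for $F=h+\lambda f$ has $k$ free directions with these $\gamma$ and $q$, and that $\nu=q\tau-k>0$.*

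*(i) We have $0\le\vartheta-\vartheta(\beta)\le C\varepsilon^{q/\nu}$, and all solutions of MnCnCV$(\beta)$ are within $C\varepsilon^{1/\nu}$ of $\hat x$.*

*(ii) Let $X$ and each $F(\cdot,y)$ be convex, and replace $\phi_\beta$ by $\phi_\beta^N$. With the probability and the range of $\beta$ in Theorem 4, all solutions are within $\delta$ of $\hat x$, and the optimal value lies in $[\vartheta-\delta^q,\vartheta]$.*

## 5. Portfolio problems and lower bounds

### 5.1. The minimax portfolio

Consider $m\ge2$ assets whose returns have a density bounded above and away from zero on a convex body. After eliminating one weight and changing the return coordinates linearly, the loss becomes
$$f(x,y)=\langle x,u\rangle-z,\qquad y=(u,z)\in\mathbb R^{m-1}\times\mathbb R. \tag{9}$$

Suppose that short sales are excluded and that the minimax portfolio is unique and holds $k+1\ge2$ assets. Under quadratic growth, Theorem 2 gives the solution exponent $1/(2m-k)$. When every asset is held this is $1/(m+1)$, compared with $1/(2m)$.

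If $Y$ is a polytope, then $f^*$ is polyhedral and (4) holds with $q=1$. Solutions and values then have exponent $1/(m-k)$. When every asset is held, both errors are $O(1-\beta)$ in every dimension.

For interior solutions we can find the exact order of the value error without any growth condition. Let $V(t)$ be the $(m-1)$-dimensional volume of $S_t=\{x\in X:R(x)\le t\}$.

**Theorem 5.** *Let $f$ be given by (9), let $X$ be convex, and let $X^*\subset\operatorname{int}X$. Let $\xi$ have a density bounded above and away from zero on a convex body $Y$. For $\beta$ near $1$, the gap $g=v^*-v(\beta)$ satisfies*
$$c(1-\beta)\le g^m/V(g)\le C(1-\beta).$$

The geometry behind this result is the reciprocity between the volumes of corresponding caps of a convex body and its polar, which appears in Arya et al. (2019).

### 5.2. The exponents cannot be improved

**Example 1.** Let $q\ge1$, $1\le k\le m-1$, $X=[-1,1]^k$ and $Q=[-1,3]^k$. Let $\xi$ be uniform on the convex body
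$$Y=\{(u,z)\in\mathbb R^k\times[0,1]^{m-k}:u\in z_1^{1-1/q}Q\},$$
where $0^0=1$. Put $G(y)=\sum_iz_i$ and $f(x,y)=\langle x,u\rangle-G(y)$.

**Example 2.** Let $X=[-1,1]$, and let $\xi$ have density $1/4$ on $[0,1]^m$ and $3/4$ on $[2,3]^m$. Put $f(x,y)=\chi(y)x^2-G(y)$. On the first cube $\chi=1$ and $G=\sum_iy_i$. On the second, $\chi=-1$ and $G=\sum_i(y_i-2)$.

**Theorem 6.** *Both examples satisfy Assumption 1 with $\tau=m$, and have $X^*=\{0\}$ and $v^*=0$. Example 1 has growth of order $q$ and $k$ free directions. Put $\nu=qm-k$.*

*(i) In Example 1, $\|x_\beta\|\ge c\varepsilon^{1/\nu}$ and $v^*-v(\beta)\ge c\varepsilon^{q/\nu}$ for all $\beta$ near $1$.*

*(ii) For each $\delta\in(0,1/8]$, Example 1 contains a convex body $Y_\delta\subset Y$ whose uniform law satisfies the same assumptions, with constants independent of $\delta$. Any estimator from $N$ samples misses the minimax solution by at least $\delta/2$, under one of the two laws, with probability at least*
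$$\tfrac12\exp(-2(4\delta)^\nu N).$$
*The same holds for the optimal value, with $\delta^q/2$ in place of $\delta/2$.*

*(iii) Example 2 has quadratic growth, and $|x_\beta|\ge c\varepsilon^{1/(2m)}$ for all $\beta$ near $1$.*

Taking $k=1$ shows that Theorem 2(i) and case (b) of Theorem 4 are also sharp. Part (iii) shows that some structural hypothesis is necessary to improve the exponent of Anderson et al.

## 6. Conclusion

Under Assumption 1 and growth of order $q$, unimodality lowers the denominator of the solution exponent from $q\tau$ to $q\tau-1$, and $k$ free directions lower it to $q\tau-k$. In the convex classes of Theorem 4(b) and (c), with $\tau=m>k$, any confidence level with $1-\beta=O(1/N)$ attains the best possible worst-case rate. We have not obtained a sampled version of Theorem 3, or a version of Corollary 1 that uses unimodality alone.

## References

Anderson E, Xu H, Zhang D (2014) Confidence levels for CVaR risk measures and minimax limits. Preprint, Optimization Online.

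Anderson E, Xu H, Zhang D (2020) Varying confidence levels for CVaR risk measures and minimax limits. *Mathematical Programming*, 180:327–370.

Arya R, Arya S, da Fonseca GD, Mount DM (2019) Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

Bonnans JF, Shapiro A (2000) *Perturbation Analysis of Optimization Problems*. Springer.

Brunel VE (2019) Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli*, 25:1770–1793.

Calafiore G (2010) Random convex programs. *SIAM Journal on Optimization*, 20:3427–3464.

Calafiore G, Campi MC (2005) Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

Kanamori T, Takeda A (2012) Worst-case violation of sampled convex programs for optimization with uncertainty. *Journal of Optimization Theory and Applications*, 152:171–197.

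Kneip A, Park BU, Simar L (1998) A note on the convergence of nonparametric DEA estimators for production efficiency scores. *Econometric Theory*, 14:783–793.

Mohajerin Esfahani P, Sutter T, Lygeros J (2015) Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60:46–58.

Ramponi FA, Campi MC (2018) Expected shortfall: heuristics and certificates. *European Journal of Operational Research*, 267:1003–1013.

Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471.

Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

## 7. Appendix

We begin with three lemmas. The first replaces the single ball used in (3) by a chain of balls.

**Lemma 1.** *Let $S\subset Y$ be closed and connected, let $y\in S$, and let $\ell,r>0$. Let $T$ consist of the points of $Y$ at distance less than $r$ from $\{y'\in S:\|y'-y\|\le\ell\}$. Then*
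$$P(T)\ge\min\{P(S),\ \kappa\ell r^{\tau-1}/2\}.$$
*If $S$ has a point at distance at least $\ell$ from $y$, then $P(S)$ may be replaced by $1$.*

*Proof.* If there is no such point, then $T\supset S$. Otherwise connectedness gives points of $S$ at distances $2jr$ from $y$, for $j=0,\dots,\lfloor\ell/(2r)\rfloor$. The open balls of radius $r$ about these points are disjoint, their intersections with $Y$ lie in $T$, and there are at least $\ell/(2r)$ of them. Apply Assumption 1(a). ∎

**Lemma 2.** *Let $f(x',\cdot)$ be unimodal on a nonempty closed set $Z\subset Y$, and write $f_Z(x)=\max_Zf(x,\cdot)$. Let $x\ne x'$, $p\in(0,1)$ and $\alpha\le f_Z(x')$, and put $r=(C_0p\|x-x'\|)^{1/\tau}/L$. There is a set $T\subset Y$ within distance $r$ of $Z$ such that*
$$P(T)\ge\min\{p,\ P(\xi\in Z,\ f(x',\xi)\ge\alpha)\}$$
*and*
$$f(x,\cdot)\ge\alpha+f_Z(x)-f_Z(x')-(1+1/\tau)Lr\quad\text{on }T.$$

*Proof.* Let $y_1$ maximize $f(x,\cdot)$ on $Z$. The set
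$$S=\{y\in Z:f(x',y)\ge\min(\alpha,f(x',y_1))\}$$
is connected. It contains $y_1$ and every $y\in Z$ with $f(x',y)\ge\alpha$. For $y\in S$,
$$f(x',y)-f(x',y_1)\ge\min\{\alpha-f(x',y_1),0\}\ge\alpha-f_Z(x').$$
Assumption 1(c) therefore gives
$$f(x,y)\ge f_Z(x)+\alpha-f_Z(x')-M\|x-x'\|\,\|y-y_1\|\quad(y\in S).$$
Apply Lemma 1 at $y_1$ with $\ell=Lr/(\tau M\|x-x'\|)$, for which $\kappa\ell r^{\tau-1}/2=p$. Within distance $\ell$ of $y_1$ the last term above is at most $Lr/\tau$. Passing to $T$ costs at most $Lr$ more. ∎

For a convex body $W$ in a subspace $E$, with $0$ in its interior, write
$$W^\circ=\{b\in E:\langle b,w\rangle\le1\text{ for all }w\in W\}.$$

**Lemma 3.** *Let $Y$ be convex and each $f(x,\cdot)$ concave. Let $W$ be as above, with $\dim E=k$ and $x+W\subset X$. Let $a:Y\to E$ be Lipschitz with modulus $M$. Suppose that, for some $t>0$ and $\omega\ge0$,*
$$R(x)\le t,\qquad R(x+w)>2t+\omega\quad(w\in\partial W),$$
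$$f(x+w,y)\le f(x,y)+\langle a(y),w\rangle+\omega\quad(w\in W,\ y\in Y).$$
*Then, with $c$ depending only on $\kappa,L,M,\tau,k$, we have for $0<s\le t$*
$$P(f(x,\xi)\ge f^*(x)-s)\ge\min\Big\{1,\ c\,s^\tau\Big(\frac t{2t+\omega}\Big)^k\operatorname{vol}_k(W^\circ)\Big\}.$$

*Proof.* Put $\Gamma=2t+\omega$ and fix $b\in tW^\circ$. The map
$$(w,y)\mapsto\operatorname*{argmin}_{w'\in W}\langle a(y)-b,w'\rangle\times\operatorname*{argmax}_{y'\in Y}f(x+w,y')$$
on $W\times Y$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(w,y_b)$. Comparison with $w'=0$ gives $\langle a(y_b),w\rangle\le\langle b,w\rangle\le t$. Hence
$$v^*+R(x+w)=f(x+w,y_b)\le f(x,y_b)+t+\omega\le v^*+\Gamma.$$
So $w$ is interior to $W$, which forces $a(y_b)=b$. The same display gives
$$f(x,y_b)\ge v^*-t-\omega\ge f^*(x)-\Gamma.$$

Choose a maximal family of points $b\in tW^\circ$ at mutual distances at least $2M\Gamma/L$. The balls of this radius about them cover $tW^\circ$, so the family has at least $c(t/\Gamma)^k\operatorname{vol}_k(W^\circ)$ members. The corresponding points $y_b$ are at mutual distances at least $2\Gamma/L$.

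Contract these points by the factor $s/(2\Gamma)$ towards a maximizer of $f(x,\cdot)$. The new points lie in $Y$ at mutual distances at least $s/L$. By concavity their losses are at least $f^*(x)-s/2$. The open balls of radius $s/(2L)$ about them are disjoint, and on these balls $f(x,\cdot)\ge f^*(x)-s$. Assumption 1(a) completes the proof. ∎

**Proof of Theorem 1.** Part (i). We may assume that $x\ne x'$. Lemma 2 with $Z=Y$ and $\alpha=U_p(x')$ gives
$$f^*(x)-U_p(x)\le f^*(x')-U_p(x')+(1+1/\tau)(C_0p\|x-x'\|)^{1/\tau}.$$
Averaging over $p\in(0,\varepsilon)$ gives (5), by (2).

Part (ii). Since $\sigma<\gamma$, we can choose $\Lambda>\gamma^{-1/q}$ with
$$\gamma(\Lambda-\gamma^{-1/q})^q>2+\sigma\Lambda^q.$$
Put $t=s+R(x)$. If $\Lambda t^{1/q}>r_0$, then $t^{-k/q}$ is bounded and (6) follows from (3).

Otherwise $\|x-x^*\|\le(t/\gamma)^{1/q}\le r_0$. Let $W$ be the ball of radius $\Lambda t^{1/q}$ in $E$, and put $\omega=\sigma\Lambda^qt$. By (4), $R(x+w)>2t+\omega$ on $\partial W$. The map $a=\nabla_Ef(x,\cdot)$ has Lipschitz modulus $M$, as follows by taking difference quotients in Assumption 1(c). Since $\operatorname{vol}_k(W^\circ)=ct^{-k/q}$, Lemma 3 gives (6).

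Now let $s$ be the right side of (7). Then $s+R(x)\le3s$, so the probability in (6) is at least $\min\{1,cs^{\nu/q}\}$. For large $C$ this is at least $\varepsilon$. Hence $U_p(x)\ge f^*(x)-s$ for $p\le\varepsilon$, and (7) follows from (2).

Part (iii). Here Assumption 1(a) holds with $\tau=m$. Contraction towards a maximizer shows that the ratio defining $A(x)$ is positive and nonincreasing in $s$, so the limit exists.

If there are two maximizers, apply Lemma 1 to the segment between them with $r=s/L$. Since $\rho$ is bounded, this gives $A(x)=\infty$. If the maximizer is unique, the upper level sets shrink to it. In either case
$$s^{-m}P(f(x,\xi)\ge f^*(x)-s)\to\rho(y_x)A(x).$$
Inverting this relation gives $p^{-1/m}(f^*(x)-U_p(x))\to(\rho(y_x)A(x))^{-1/m}$ as $p\to0$. By (2), $\varepsilon^{-1/m}\Delta_\beta\to\theta$ pointwise. By (5), these functions are equicontinuous on the compact set $X$. The convergence is therefore uniform and $\theta$ is continuous. ∎

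**Proof of Theorem 2.** Part (i). Let $x^*$ be a point of $X^*$ nearest to $x_\beta$. Since $\phi_\beta(x_\beta)\le\phi_\beta(x^*)$, we have $R(x_\beta)\le\Delta_\beta(x_\beta)-\Delta_\beta(x^*)$. Apply (5), and then (4).

Part (ii). By (7),
$$\phi_\beta(x)-v^*\ge R(x)/2-C\varepsilon^{q/\nu}\quad(x\in X).$$
Both claims follow from this, (4) and $v(\beta)\le v^*$.

Part (iii). For every $x^*\in X^*$,
$$\Delta_\beta(x^*)\le v^*-v(\beta)=\Delta_\beta(x_\beta)-R(x_\beta)\le\Delta_\beta(x_\beta).$$
In particular $R(x_\beta)\le\Delta_\beta(x_\beta)\to0$, so all limit points lie in $X^*$. Divide by $\varepsilon^{1/m}$ and use Theorem 1(iii). ∎

**Proof of Theorem 3.** Put $t=L(\varepsilon/\kappa)^{1/\tau}$, $D=\|x_\beta-x^*\|$ and $l_i(x)=f_i(x^*)+\langle a_i,x-x^*\rangle$. The polyhedron
$$\Pi=\{x\in X:l_i(x)\le\max(l_i(x_\beta),\,v^*-2t)\text{ for all }i\}$$
contains $x_\beta$, and $x^*$ violates its inequalities by at most $2t$. Hoffman (1952) bounds the distance to a nonempty polyhedron by the largest violation times a constant depending only on the coefficient matrix. So some $x'\in\Pi$ satisfies $\|x'-x^*\|\le Ht$, with $H$ independent of $\beta$. Since $\tau\ge1$, we have $t=O(\varepsilon^{1/(2\tau-1)})$, and we may assume that $x'\ne x_\beta$.

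For $\beta$ near $1$, we have $\mu'H^2t^2<t$, the function $f(x',\cdot)$ is unimodal on each $Y_i$, and $f(x',\cdot)<v^*-t$ outside their union. Fix $p\le\varepsilon$ and let $\alpha=U_p(x')$. By (3), $\alpha\ge v^*-t$.

Consider an index $i$ with $f_i(x')\ge\alpha$. By (8), $l_i(x')>v^*-2t$, and so $l_i(x')\le l_i(x_\beta)$. Using (8) again,
$$f_i(x_\beta)-f_i(x')\ge\mu D^2-\mu'H^2t^2.$$
Apply Lemma 2 to each such $Y_i$. The sets $Y_i$ are a positive distance apart, so for $\beta$ near $1$ the resulting sets $T$ are disjoint. Their total probability is at least $p$, because these $Y_i$ cover $\{f(x',\cdot)\ge\alpha\}$. Thus
$$U_p(x_\beta)\ge U_p(x')+\mu D^2-\mu'H^2t^2-(1+1/\tau)(C_0p(D+Ht))^{1/\tau}.$$
Average over $p$ and use $\phi_\beta(x_\beta)\le\phi_\beta(x')$ to obtain
$$\mu D^2\le\mu'H^2t^2+(C_0\varepsilon(D+Ht))^{1/\tau}.$$
Hence either $D\le(2\mu'/\mu)^{1/2}Ht$ or $\mu D^2/2\le(2C_0\varepsilon D)^{1/\tau}$. Each alternative gives the result. ∎

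The next lemma combines the exchangeability argument of Calafiore and Campi (2005) and Calafiore (2010) with the standard device of splitting a sample into blocks.

**Lemma 4.** *Let $H\subset X$ be compact and convex, and let each $f(\cdot,y)$ be convex. Suppose that $P(f(x,\xi)>\alpha)\ge p$ for all $x\in H$, where $0<p\le1$, and put $p'=p/(80(n+1))$. With probability at least $1-2e^{-p'N}$, every $x\in H$ satisfies $f(x,\xi^j)>\alpha$ for at least $p'N$ indices $j$.*

*Proof.* Put $N_0=\lceil4(n+1)/p\rceil\le5(n+1)/p$. Call a block of $N_0$ samples *bad* if some $x\in H$ satisfies all of its constraints $f(x,\xi^j)\le\alpha$.

Take $N_0+1$ samples. Call $i$ *essential* if the other constraints are feasible in $H$ and their feasible point of least norm violates constraint $i$. Let $r$ be the least norm of a point of $H$ satisfying all the constraints, with $r=\infty$ if there is none. The convex sets
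$$\{x\in H:\|x\|<r,\ f(x,\xi^j)\le\alpha\}$$
have empty intersection. By Helly's theorem, some $n+1$ of them already do. Removing any other constraint preserves infeasibility, or preserves the unique point of least norm. So at most $n+1$ indices are essential.

By independence and exchangeability,
$$p\Pr(\text{a block is bad})\le\Pr(N_0+1\text{ is essential})\le\frac{n+1}{N_0+1}.$$
A block is therefore bad with probability at most $1/4$.

If $N<N_0$, the stated probability bound is negative and there is nothing to prove. Otherwise form $J=\lfloor N/N_0\rfloor\ge8p'N$ disjoint blocks. By Hoeffding's inequality, at least $J/2$ of them are not bad, except with probability at most $e^{-J/8}$. Each $x\in H$ violates a constraint in each of those blocks. ∎

**Proof of Theorem 4.** Put $\delta'=\delta/\sqrt n$. We first find a level $\alpha$ and a number $p\ge c\delta^\nu$ such that every $x\in X$ with $\|x-x^*\|\ge\delta'$ satisfies
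$$P(f(x,\xi)>\alpha)\ge p,\qquad f(x,y)>f(x^*,y)\ \text{ whenever } f(x^*,y)>\alpha. \tag{10}$$

*Step 1: cases (a) and (c).* Inequality (6) holds in both cases, since for $k=0$ it is (3). Take $\alpha=v^*$, so that the second part of (10) is vacuous. The first part follows from (4) and (6) with $s=R(x)/2$. Taking instead $s=R(x)+\delta^q/2$ gives
$$P(f(x,\xi)>v^*-\delta^q)\ge c\delta^\nu\quad\text{for all }x\in X. \tag{11}$$

*Step 2: case (b).* Put
$$t=\gamma\delta'^q,\qquad r=\frac t{8L},\qquad \ell=\min\Big\{\frac\gamma{8M},\frac{\operatorname{diam}Y}2\Big\}\,\delta'^{\,q-1}.$$
Then $p=\min\{1,\kappa\ell r^{\tau-1}/2\}$ is at least $c\delta^{q\tau-1}$. Let $y_0$ maximize $g_0=f(x^*,\cdot)$, and define
$$\alpha_0=\max\{g_0(y):y\in Y,\ \|y-y_0\|\ge\ell\}.$$
The set here is nonempty because $\ell\le(\operatorname{diam}Y)/2$.

Suppose first that $\|x-x^*\|=\delta'$, and let $y_1$ maximize $g_1=f(x,\cdot)$. Then $g_1(y_1)\ge v^*+t$, and $g_1-g_0$ changes by at most $t/8$ over a distance $\ell$. There are two possibilities.

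*Near case: $\|y_1-y_0\|<\ell$.* Within distance $\ell$ of $y_0$ we have $g_1-g_0\ge3t/4$. In particular $g_1>g_0$ wherever $g_0>\alpha_0$. Lemma 1, applied to $\{g_0\ge\alpha_0\}$ at $y_0$, gives $P(g_1>\alpha_0+t/2)\ge p$.

*Far case: $\|y_1-y_0\|\ge\ell$.* Lemma 1, applied to $\{g_0\ge g_0(y_1)\}$ at $y_1$, gives $P(g_1\ge v^*+3t/4)\ge p$. Moreover, the connected set $\{g_1\ge g_1(y_0)\}$ contains $y_0$ and $y_1$, and hence a point at distance exactly $\ell$ from $y_0$. At that point $g_0\ge v^*-t/8$, so $\alpha_0\ge v^*-t/8$.

If $\alpha_0\ge v^*-t/2$, both cases give (10) with $\alpha=v^*$. Otherwise the far case cannot occur, and (10) holds with $\alpha=\alpha_0$. This choice of $\alpha$ does not depend on $x$.

To extend (10) beyond the sphere, note that it implies $f(x,y)>f(x^*,y)$ whenever either value exceeds $\alpha$. For such $y$, convexity makes $f(\cdot,y)$ increase along the ray from $x^*$ beyond $x$. So (10) holds whenever $\|x-x^*\|\ge\delta'$.

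*Step 3: sampling.* Apply Lemma 4 to the $2n$ convex sets
$$\{x\in X:\pm(x-x^*)_i\ge\delta'\},$$
which cover $\{x\in X:\|x-x^*\|\ge\delta\}$. With probability at least $1-4ne^{-p'N}$, each such $x$ has at least $p'N$ sampled losses above $\alpha$.

Let $\varepsilon\le p'$ and $j_0=\max\{1,\lceil\varepsilon N\rceil\}$. For $j\le j_0$, the $j$th largest sampled loss at such an $x$ exceeds $\alpha$. It also exceeds the $j$th largest sampled loss at $x^*$. This is immediate if the latter is at most $\alpha$, and otherwise it follows from the second part of (10).

Now $\phi^N_\beta$ is a convex combination of the $j_0$ largest sampled losses, with weights depending only on $\beta$ and $N$. Hence
$$\phi_\beta^N(x)>\max\{\alpha,\ \phi_\beta^N(x^*)\}\quad\text{whenever }\|x-x^*\|\ge\delta.$$
This proves (i) and the second claim of (ii). The first claim of (ii) follows from one more application of Lemma 4, to $H=X$, using (11). ∎

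**Proof of Corollary 1.** The loss $F$ satisfies Assumption 1. Its minimax value is $\vartheta$, attained only at $\hat x$. Since $\hat x$ is feasible for MnCnCV$(\beta)$, any solution $x$ of that problem satisfies
$$\mathrm{CVaR}_\beta(F(x,\xi))=h(x)+\lambda\phi_\beta(x)\le h(x)=\vartheta(\beta)\le\vartheta.$$
Theorem 2(ii), applied to $F$, gives (i). The same inequalities hold for the empirical law, so Theorem 4(ii) gives (ii). ∎

**Proof of Theorem 5.** We use the inequalities of Mahler and Blaschke–Santaló (Schneider 2014, Chapter 10). If $0$ is interior to a convex body $W$, then $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\ge c$. If $0$ is its centroid, the product is also at most $C$. The constants depend only on the dimension.

For small $t>0$, the set $S_t$ is a convex body in $\operatorname{int}X$, and $R=t$ on its boundary. Contraction towards a point $x^*\in X^*$ gives $V(\lambda t)\le\lambda^{m-1}V(t)$ for $\lambda\ge1$. Also $g\ge\Delta_\beta(x^*)>0$, because $f(x^*,\xi)$ has no atoms.

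For the upper bound, put $t=\Delta_\beta(x_\beta)=R(x_\beta)+g$, which tends to zero by (3). We have
$$P(f(x_\beta,\xi)\ge f^*(x_\beta)-t/2)<\varepsilon,$$
since otherwise (2) would give $t\le t/2$. Apply Lemma 3 with $\tau=m$, $W=S_{3t}-x_\beta$, $a(y)=u$, $\omega=0$ and $s=t/2$. This yields
$$\varepsilon\ge\frac{c\,t^m}{V(3t)}\ge\frac{c\,t\,g^{m-1}}{3^{m-1}V(g)}\ge\frac{c\,g^m}{3^{m-1}V(g)}.$$

For the lower bound, put $t=2g$ and let $\bar x$ be the centroid of $S_t$. If $f(\bar x,y)>v^*-t$, then
$$\langle x-\bar x,u\rangle=f(x,y)-f(\bar x,y)\le2t\quad(x\in S_t).$$
Thus $u\in2t(S_t-\bar x)^\circ$. Since $f(\bar x,y)\le v^*+t$, each $u$ confines $z$ to an interval of length $2t$. The event therefore has probability at most $Ct^m/V(t)$. Taking $\eta=v^*-t$ in (1) gives
$$v^*-g\le\phi_\beta(\bar x)\le v^*-2g+4g\,\frac{C(2g)^m}{\varepsilon V(2g)}.$$
As $V(2g)\ge V(g)$, this gives $\varepsilon\le Cg^m/V(g)$. ∎

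**Proof of Theorem 6.** Assumption 1 is immediate in both examples.

*Step 1: growth in Example 1.* Let $e_1$ be the first coordinate vector. For $0\le\delta\le1/8$, put
$$Y_\delta=\{y\in Y:G(y)\ge\delta^q+\delta u_1\},$$
so that $Y_0=Y$. This is a convex body, on which $f(\delta e_1,\cdot)\le-\delta^q$.

Let $x\in X$ with $w=x-\delta e_1\ne0$. Put $b=1/(4\sqrt k)$ and $\zeta=b\|w\|\le1/2$. Choose
$$u=\zeta^{q-1}w/\|w\|,\qquad z_1=\max\{\zeta^q,\ \delta^q+\delta u_1\},\qquad z_i=0\quad(i>1).$$
This point lies in $Y_\delta$, because $Q$ contains the unit ball. Since $\delta|u_1|\le\delta\zeta^{q-1}\le\delta^q+\zeta^q$, we have $z_1-\delta u_1\le\delta^q+2\zeta^q$. Consequently
$$f(x,y)\ge-\delta^q+\zeta^{q-1}\|w\|-2\zeta^q\ge-\delta^q+\tfrac12b^{q-1}\|w\|^q.$$

The minimax problem on $Y_\delta$ therefore has the unique solution $\delta e_1$, the value $-\delta^q$, and growth constant $\gamma=b^{q-1}/2$. Definition 2 holds with $E=\mathbb R^k$, $\sigma=0$ and $r_0=1/4$. The constants $\kappa=(\operatorname{diam}Y)^{-m}$, $L$ and $M$ serve for every $\delta$.

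*Step 2: part (i).* For $0<s\le1$ let $T_s(u,z)=(s^{q-1}u,s^qz)$. This map multiplies volumes by $s^\nu$, and
$$\{y\in Y:G(y)\le s^q\}\subset T_sY\subset Y,\qquad f(sx,T_sy)=s^qf(x,y).$$
Let $\|x\|_1\le1/12$, so that $|\langle x,u\rangle|\le G^{1-1/q}/4$. If $G(y)>s^q$, then $f(sx,y)<-3s^q/4$. It follows that
$$P(f(sx,\xi)\ge s^q\alpha)=s^\nu P(f(x,\xi)\ge\alpha)\qquad(\alpha\ge-1/2). \tag{12}$$

Put $\varepsilon_1=P(G\le1/4)$ and $\psi=\phi_{1-\varepsilon_1}$. On $\{G\le1/4\}$ we have $f(x,\cdot)\ge-1/2$, so $U_p(x)\ge-1/2$ for $p\le\varepsilon_1$. Thus (12) and (2) give
$$\phi_{1-s^\nu\varepsilon_1}(sx)=s^q\psi(x). \tag{13}$$

By (1),
$$\psi(x)\le-\tfrac14+\varepsilon_1^{-1}\mathbb E\big(f(x,\xi)+\tfrac14\big)_+, \tag{14}$$
with equality at $x=0$. By dominated convergence, the right side is differentiable at $0$ with gradient $\mathbb E[u\mid G\le1/4]$. This is nonzero, because $Q$ has centroid $(1,\dots,1)$.

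Hence $\psi(x_1)<\psi(0)$ for some $x_1$ with $\|x_1\|_1\le1/12$. By continuity, $\psi>\psi(x_1)$ on a small ball $\|x\|\le c$. Taking $s=(\varepsilon/\varepsilon_1)^{1/\nu}$ in (13) shows that $\|x_\beta\|>cs$. It also gives $v(\beta)\le s^q\psi(0)$, where $\psi(0)<0$.

*Step 3: part (ii).* We use Le Cam's two-point method. On $Y\setminus Y_\delta$ we have $G<\delta^q+3\delta G^{1-1/q}$, which forces $G<(4\delta)^q$. Hence
$$\pi:=P(Y\setminus Y_\delta)\le P(T_{4\delta}Y)=(4\delta)^\nu\le1/2.$$
The uniform law $P_\delta$ on $Y_\delta$ is $P$ conditioned on $Y_\delta$, so $P^N\ge(1-\pi)^NP_\delta^N\ge e^{-2\pi N}P_\delta^N$.

Consider the event that the estimator is at distance less than $\delta/2$ from $\delta e_1$. If its $P_\delta^N$-probability is at most $1/2$, the claim holds under $P_\delta$. Otherwise its $P^N$-probability is at least $e^{-2\pi N}/2$, and on this event the estimator is more than $\delta/2$ from $0$. The same argument applies to the optimal values $0$ and $-\delta^q$.

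*Step 4: part (iii).* In Example 2, $f^*(x)=x^2$. The variables $\chi$ and $G$ are independent, and $P(G\le t)=t^m/m!$ for $0\le t\le1$. So for $|x|\le1/2$, identities (12) and (13) hold with $q=2$ and with $2m$ in place of $\nu$. The right side of (14), viewed as a function of $x^2$, has derivative $\mathbb E\chi=-1/2$ at zero. Hence again $\psi(x_1)<\psi(0)$ for some small $x_1$, and the end of Step 2 gives $|x_\beta|\ge c\varepsilon^{1/(2m)}$. ∎
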